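# Sine-skewed circular distributions with unknown base density: singularities away from symmetry and optimal rates for location and skewness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference on the location and skewness of a $k$-sine-skewed circular density whose symmetric unimodal base is unknown, and bounded away from zero and infinity. Ley and Verdebout (2014) showed that, at symmetry, only the von Mises base makes the Fisher information singular. We show that, for $k=1$, the efficient information has singularities at every value of the skewness, along an explicit deformation of the von Mises family. We then determine minimax rates, allowing an estimator to return a short list of candidates. We work over sufficiently wide classes in which the base is uniformly bounded above and below and separated from uniformity, and the skewness stays away from $\pm1$. Uniform consistency then requires exactly $m$ candidates, and the optimal rate is $n^{-1/(2m)}$. Here $m=1$ for $k\ge2$, $m=2$ for $k=1$ with skewness bounded away from zero, and $m=3$ for $k=1$ without that restriction. These rates are attained by a confidence region that is valid at every sample size and needs no smoothness. At nonsingular, identified densities with finite Fisher information, we also construct an efficient estimator.

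**Keywords:** Circular statistics, Fisher information singularity, list estimation, minimax rates, semiparametric efficiency, skewed distributions

## 1 Introduction

A common way to model asymmetric data is to multiply a symmetric density by a skewing factor. On the circle, the standard construction is the $k$-sine-skewed density of Umbach and Jammalamadaka (2009) and Abe and Pewsey (2011),

$$g(x)=f_0(x-\theta)\{1+\lambda\sin(k(x-\theta))\},\tag{1.1}$$

with location $\theta$, skewness $\lambda\in(-1,1)$ and symmetric unimodal base $f_0$. The base is usually chosen for convenience, so one would like conclusions about $(\theta,\lambda)$ that do not depend on it.

On the real line, skew-symmetric families are known for their singular Fisher information at symmetry. Hallin and Ley (2012, 2014) determined which families are affected and at which rates their skewness can be estimated. Rotnitzky et al. (2000) developed the general parametric theory. Ma, Kim and Genton (2013) obtained efficient estimators of the centre of an unknown symmetric density observed under selection bias.

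On the circle, the closest results are of three kinds.

- Ley and Verdebout (2014) built a test of $\lambda=0$, for known $\theta$, that is optimal under every base. Ameijeiras-Alonso et al. (2021) treated an unknown centre, and Anastasiou, Ley and Loizidou (2025) the torus.
- Ley and Verdebout also proved that the information for $(\theta,\lambda)$ is singular at $\lambda=0$ only when $k=1$ and $f_0$ is von Mises. Schutte, Loizidou and Laheurte (2026) studied this question on the torus, and Ley and Loizidou (2026) proposed a skewing scheme that avoids the singularity for the known bases.
- Miyata, Shiohama and Abe (2019) proved identifiability for several parametric bases, including the von Mises and the wrapped Cauchy.

These works concern either the vicinity of symmetry or a parametric base. Ley and Verdebout define the model in which $\theta$, $\lambda$ and $f_0$ are all unknown, but they work at $\lambda=0$. We ask what happens in the rest of that model. *How well can location and skewness be estimated without knowing the base, and is the von Mises density still the only obstacle?*

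It is not. For $k=1$ and each $\lambda\neq0$ there is a one-parameter family of bases at which the efficient information is singular, although the information with known base is not. The minimax behaviour, over the classes of Section 2.1 with $\delta$ small, is as follows.

| Model | Candidates needed | Optimal rate |
|---|---|---|
| $k\ge2$ | 1 | $n^{-1/2}$ |
| $k=1$, $\lambda$ bounded away from 0 | 2 | $n^{-1/4}$ |
| $k=1$ | 3 | $n^{-1/6}$ |

With fewer candidates no procedure is uniformly consistent, and no fixed larger number improves the rate. The exponents are familiar from singular parametric models. What is new, to our knowledge, is their occurrence away from symmetry and their validity as uniform rates over nonparametric classes of bases.

The proofs rest on one observation: for $k=1$, the location solves a cubic equation whose coefficients are read from $\log g$. Our criterion is a weighted version of the statistic of Butler (1969), which Schuster and Narvarte (1973) minimized to estimate a centre of symmetry. We use its level sets as in Chernozhukov, Hong and Tamer (2007). Returning a list of candidates is an idea from list-decodable learning; see Charikar, Steinhardt and Valiant (2017).

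Section 2 describes the model, its singularities and the cubic equation. Section 3 contains the minimax theorem, and Section 4 the behaviour at a fixed density. Section 5 examines three classical bases, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 $k$-sine-skewed distributions with unknown base

### 2.1 The model

Let $\mathcal F$ be the set of even, non-uniform circular densities that are nonincreasing on $[0,\pi]$ and bounded away from $0$ and $\infty$. It is the union over $\delta\in(0,1/2)$ of the classes

$$\mathcal F_\delta=\Big\{f_0\in\mathcal F:\ \delta\le f_0\le1/\delta,\ \int_{-\pi}^{\pi}f_0(x)\cos x\,dx\ge\delta\Big\}.$$

The last constraint keeps $f_0$ away from the uniform density, which has no location. We observe i.i.d. angles $X_1,\dots,X_n$ from the law $P$ with density (1.1), where $k\geq1$ is known, and write $\vartheta=(\theta,\lambda)$. In the following three models, $\theta$ is arbitrary, $f_0\in\mathcal F_\delta$ and $|\lambda|\le1-\delta$:

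$$\mathcal M_1:\ k\ge2\text{ fixed};\qquad \mathcal M_2:\ k=1,\ |\lambda|\ge\delta;\qquad \mathcal M_3:\ k=1 .$$

We call $\vartheta'=(\theta',\lambda')$ a *representation* of $P$ if $g(\theta'+y)=f(y)(1+\lambda'\sin ky)$ a.e. for some even density $f$, unimodal or not. If $\vartheta'$ is a representation, so is its antipode $(\theta'+\pi,(-1)^k\lambda')$, and we identify the two. The distance $d(\vartheta,\vartheta')$ is the arc distance between $\theta$ and $\theta'$ plus $|\lambda-\lambda'|$, minimized over the two versions of $\vartheta'$.

Nothing is lost by this identification. We have $\mathrm E\cos(X_1-\theta)\ge\delta$. Choosing the version with $\sum_i\cos(X_i-\theta')\ge0$ therefore orients correctly every candidate within $\delta/4$ of $\vartheta$, with probability $1-O(1/n)$ uniformly over each model.

### 2.2 Singularity of the efficient location-skewness information matrix

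The following condition is needed only in this subsection and in Theorem 4.2.

**Assumption (A).** $f_0$ is absolutely continuous and $\varphi_{f_0}=-\dot f_0/f_0$ is square integrable.

Put $s(y)=\sin ky$ and $Y=X-\theta\in(-\pi,\pi]$. The even and odd parts of $\log g(\theta+y)$ are

$$u=\log f_0+\tfrac12\log(1-\lambda^2s^2),\qquad v=\operatorname{artanh}(\lambda s).$$

The scores for $\theta$ and $\lambda$ are $-\dot u-\dot v$ and $s/(1+\lambda s)$. Symmetric perturbations of $f_0$ have as scores the centred even functions. The efficient score is therefore obtained by subtracting conditional expectations given $|Y|$ (van der Vaart 1998, Section 25.4). Unimodality does not alter this projection when $\varphi_{f_0}\ge c\sin$ on $[0,\pi]$ for some $c>0$, since small perturbations of $\log f_0$ by cosine polynomials then preserve it.

Given $|Y|$, the sign of $Y$ has mean $\lambda s(|Y|)$. So a function with odd part $q$ is mapped to $(1-\lambda s)q$. The efficient score and information are thus

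$$\ell^*=(1-\lambda s)\,q,\qquad \Gamma^*=\int_{-\pi}^\pi qq^{\top}(1-\lambda^2s^2)f_0,\qquad q=\Big(-\dot u,\ \frac{s}{1-\lambda^2s^2}\Big)^{\top}.$$

At $\lambda=0$, $\Gamma^*$ is the matrix studied by Ley and Verdebout. In general, it is singular exactly when, for some real $a$,

$$-\dot u=\frac{a\,s}{1-\lambda^2s^2},\qquad\text{that is,}\qquad \varphi_{f_0}(y)=\frac{\sin ky\,(a-k\lambda^2\cos ky)}{1-\lambda^2\sin^2ky}.\tag{2.1}$$

A solution has period $2\pi/k$, so it is not in $\mathcal F$ if $k\ge2$. For $k=1$ it lies in $\mathcal F$ exactly when $a\ge\lambda^2$ and $a>0$. Integrating (2.1) gives the following result.

**Proposition 2.1.** *Let $f_0\in\mathcal F$ satisfy Assumption (A), and let $|\lambda|<1$. Then $\Gamma^*$ is singular if and only if $k=1$ and $f_0=f_{a,\lambda}$ for some $a>0$ with $a\ge\lambda^2$, where*

$$f_{a,\lambda}(y)\ \propto\ \frac1{\sqrt{1-\lambda^2\sin^2y}}\exp\Big\{\frac{a}{\lambda\sqrt{1-\lambda^2}}\arctan\frac{\lambda\cos y}{\sqrt{1-\lambda^2}}\Big\}$$

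*for $\lambda\neq0$, and $f_{a,0}(y)\propto e^{a\cos y}$.*

For $\lambda\ne0$, these singularities are invisible when the base is known. Collinearity of the ordinary scores would mean $\varphi_{f_0}(1+\lambda s)-\lambda\dot s=as$. The odd and even parts of this equation give $\varphi_{f_0}=as$ and $a\sin^2ky=k\cos ky$, which is impossible.

For any $f_0\in\mathcal F$, we define the *order* $\mu$ of $(\vartheta,f_0)$. If $k=1$ and $f_0=f_{a,\lambda}$ for some $a$, the order is $2$ when $\lambda\neq0$ and $3$ when $\lambda=0$. In all other cases it is $1$.

### 2.3 A cubic equation for the location

Write $\lambda=2r/(1+r^2)$ with $|r|<1$, and define $r'$ from $\lambda'$ in the same way. Let $\sigma_j=(-1)^{\lfloor j/2\rfloor}$. From $(1+r^2)(1+\lambda\sin x)=|1-ire^{ix}|^2$ we get

$$\log(1+\lambda\sin x)=\text{const}+\sum_{j\text{ odd}}\frac{2\sigma_jr^j}{j}\sin jx-\sum_{j\text{ even}}\frac{2\sigma_jr^j}{j}\cos jx.\tag{2.2}$$

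For $j\ge1$ define

$$H_j(t)=\frac{j\sigma_j}{2\pi}\int_{-\pi}^\pi\log g(t+y)\sin jy\,dy,\qquad V_j(\lambda')=\frac{j\sigma_j}{2\pi}\int_{-\pi}^\pi\log(1+\lambda'\sin ky)\sin jy\,dy .$$

A point $\vartheta'$ with $|\lambda'|<1$ is a representation if and only if $H_j(\theta')=V_j(\lambda')$ for all $j$. Each $H_j$ is a harmonic of frequency $j$:

$$H_j(\theta+t)=V_j(\lambda)\cos jt-b_j\sin jt,\qquad b_j=\frac{j\sigma_j}{2\pi}\int_{-\pi}^\pi u(y)\cos jy\,dy.\tag{2.3}$$

Unimodality forces $b:=b_1$ to be positive. Indeed, by (2.2) the skewing factor does not contribute to $b$. Since $\log x-\log x'\ge\delta(x-x')$ for $0<x'\le x\le1/\delta$, every $f_0\in\mathcal F_\delta$ satisfies

$$b=\frac1\pi\int_0^{\pi/2}\log\frac{f_0(y)}{f_0(\pi-y)}\cos y\,dy\ \ge\ \frac{\delta}{2\pi}\int_{-\pi}^\pi f_0\cos\ \ge\ \frac{\delta^2}{2\pi}.\tag{2.4}$$

If $k\ge2$, then $V_1=0$ and $V_k(\lambda')=k\sigma_kr'$. The first equation determines the location, and the $k$th determines the skewness.

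If $k=1$, then $V_j(\lambda')=r'^j$ for odd $j$ and $V_j=0$ for even $j$. The equations become $r'=H_1(\theta')$ and $\Psi_j(\theta')=0$ for all $j\ge2$, where

$$\Psi_j=H_j-H_1^{\,j}\quad(j\text{ odd}),\qquad \Psi_j=H_j\quad(j\text{ even}).$$

The function $\Psi_3(t)$ is a cubic form in $(\cos t,\sin t)$. The next lemma links its multiple roots to Proposition 2.1, without any smoothness assumption.

**Lemma 2.1.** *Let $k=1$ and $f_0\in\mathcal F$. Then $\dot\Psi_j(\theta)=0$ for all $j\ge2$ if and only if $\mu>1$. In that case*

$$\Psi_3(\theta+t)=(b^2+r^2)\sin^2t\,(b\sin t-3r\cos t),\tag{2.5}$$

*so $\theta$ is a zero of $\Psi_3$ of multiplicity exactly $\mu$.*

*Proof.* By (2.3), the derivatives all vanish if and only if $b_j=0$ for even $j$ and $b_j=br^{j-1}$ for odd $j$. This says that $u$ equals a.e. a smooth function with

$$-\dot u(y)=2b\sum_{j\text{ odd}}\sigma_jr^{j-1}\sin jy=b\,\frac{\partial}{\partial r}\operatorname{artanh}(\lambda\sin y).$$

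This is (2.1) with $a=b\,d\lambda/dr$. In that case $\Psi_3(\theta+t)=r^3\cos3t-br^2\sin3t-(r\cos t-b\sin t)^3$, which expands to (2.5). ∎

## 3 The confidence region and its minimax properties

Let $Q$ be a circular law, let $|\lambda'|\le1$, and put $Y'=X-\theta'\in(-\pi,\pi]$. Define

$$B(\vartheta';Q)=\sup_I\big|\mathrm E_Q\big[\{\operatorname{sgn}Y'-\lambda'\sin(k|Y'|)\}\,\mathbf 1\{|Y'|\in I\}\big]\big|,$$

where $I$ ranges over the subintervals of $(0,\pi)$. This criterion takes the same value at antipodes. For $Q=P$,

$$B(\vartheta';P)=\sup_I\Big|\int_I(g_+-g_-)\Big|,\qquad g_\pm(y)=(1\mp\lambda'\sin ky)\,g(\theta'\pm y).\tag{3.1}$$

Hence $B(\cdot\,;P)$ is continuous and vanishes exactly at the representations of $P$. The main technical result says that it cannot be small at $m+1$ well-separated points.

**Proposition 3.1.** *Let $m\in\{1,2,3\}$. There is $C=C(k,\delta)$ such that, for every $P$ in $\mathcal M_m$ and all points $\vartheta_0,\dots,\vartheta_m$ (with $|\lambda_i|\ge\delta$ if $m=2$),*

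$$\min_{i\ne l}d(\vartheta_i,\vartheta_l)^m\le C\max_iB(\vartheta_i;P).$$

Let $P_n$ be the empirical law and $\alpha\in(0,1/2)$. Our region is

$$\mathcal C_n=\Big\{\vartheta':\ B(\vartheta';P_n)\le\sqrt{8\log(2/\alpha)/n}\Big\}.$$

A *$p$-list estimator* is a data-dependent set $L$ of $p$ parameter values. Its error is $d(\vartheta,L)=\min_{\vartheta'\in L}d(\vartheta,\vartheta')$.

**Theorem 3.1.** *Let $m\in\{1,2,3\}$.*

*(i) For every $n$ and every even base density, $\mathcal C_n$ contains $\vartheta$ with probability at least $1-\alpha$.*

*(ii) There is $C=C(k,\delta,\alpha)$ such that the following holds with probability at least $1-2\alpha$, for every $n$ and everywhere in $\mathcal M_m$. The region $\mathcal C_n$, intersected with $\{|\lambda'|\ge\delta\}$ if $m=2$, contains $\vartheta$ and is covered by $m$ balls of radius $Cn^{-1/(2m)}$.*

*For the next two parts, assume $\delta\le\delta_0$, a small absolute constant.*

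*(iii) For each $p\ge1$ there is $c>0$ such that, for every $n$ and every $p$-list estimator $L$,*

$$\sup_{\mathcal M_m}\Pr\{d(\vartheta,L)\ge c\,n^{-1/(2m)}\}\ge\frac1{2(p+1)}.$$

*(iv) If $p<m$, then $\sup_{\mathcal M_m}\Pr\{d(\vartheta,L)\ge\pi/8\}\ge1/m$ for every $n$ and every $p$-list estimator $L$.*

Cover the region in (ii) by $m$ balls whose radius is within $1/n$ of the smallest possible. Their centres form an $m$-list estimator with error at most $(C+1)n^{-1/(2m)}$, with probability at least $1-2\alpha$. Parts (iii) and (iv) show that neither the rate nor the length of the list can be improved.

## 4 Adaptation and efficient estimation

The slow rates come from the singular densities. At a fixed density, the same region shrinks at the best rate for that density.

**Theorem 4.1.** *Fix $f_0\in\mathcal F$ and $\vartheta$ with $|\lambda|<1$, and let $\mu$ be their order.*

*(i) $P$ has at most three representations, and it is reflectively symmetric if it has three. If $k\ge2$ or $\mu>1$, then $\vartheta$ is the only one.*

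*(ii) There is a neighbourhood $U$ of $\vartheta$ such that*

$$\sup_{\vartheta'\in\mathcal C_n\cap U}d(\vartheta',\vartheta)=O_P(n^{-1/(2\mu)}).$$

*If $\vartheta$ is the only representation, $U$ can be the whole parameter space.*

*(iii) There are $c>0$ and points $\vartheta_n\to\vartheta$ with $d(\vartheta_n,\vartheta)\ge cn^{-1/(2\mu)}$ that have the following property. Any region with coverage at least $1-\alpha$ for all parameters and all bases in $\mathcal F$ contains $\vartheta_n$ with probability at least $(1-\alpha)/2$ under $P$.*

Every singular density is thus identified, but its parameters are learned only at rate $n^{-1/4}$, or $n^{-1/6}$ in the von Mises case.

At nonsingular densities the bound $(\Gamma^*)^{-1}$ can be attained using trigonometric moments alone. We use a growing number of moment restrictions, as in Newey (1988). For $J=\max(2,\lceil\log n\rceil)$, let $\psi(x;\vartheta')$ be the vector with entries

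$$\psi_j(x;\vartheta')=\sin(j(x-\theta'))\{1-\lambda'\sin(k(x-\theta'))\},\qquad j=1,\dots,J,$$

and let $\bar\psi(\vartheta')$ be its sample mean. Let $\tilde\vartheta$ minimize $B(\cdot\,;P_n)$ up to $1/n$, oriented as in Section 2.1. Let $\hat G=-\partial\bar\psi/\partial\vartheta'$ and let $\hat\Sigma$ be the sample mean of $\psi\psi^\top$, both evaluated at $\tilde\vartheta$. Set

$$\hat\vartheta=\tilde\vartheta+(\hat G^\top\hat\Sigma^{-1}\hat G)^{-1}\hat G^\top\hat\Sigma^{-1}\bar\psi(\tilde\vartheta).$$

**Theorem 4.2.** *Let $f_0\in\mathcal F$ satisfy Assumption (A), and let $|\lambda|<1$. Suppose that $\mu=1$ and that $\vartheta$ is the only representation of $P$; both conditions are automatic if $k\ge2$. Then*

$$\sqrt n(\hat\vartheta-\vartheta)=(\Gamma^*)^{-1}n^{-1/2}\sum_{i=1}^n\ell^*(X_i-\theta)+o_P(1)\ \xrightarrow{\ \mathcal D\ }\ \mathcal N_2\big(0,(\Gamma^*)^{-1}\big).$$

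## 5 Three classical base densities

Throughout this section, $k=1$ and $\theta=0$.

**Von Mises.** Let $f_0\propto e^{\kappa\cos x}$ and $\lambda\ne0$. By (2.2), $b_2=-r^2$ and $b_3=0$. Hence $\Psi_2(t)=r^2\sin2t$, so $\mu=1$, and the only other possible location is $\pi/2$. That location is excluded because $\Psi_3(\pi/2)=b^3\neq0$. Theorem 4.2 therefore applies. Once it is skewed, the von Mises base is harmless.

**Cardioid.** Take $\ell=\lambda=1/2$ in the sine-skewed cardioid $(1+\ell\cos x)(1+\lambda\sin x)/(2\pi)$. With $y=x-\pi/2$ and $z=x-\pi/4$,

$$(1+\tfrac12\cos x)(1+\tfrac12\sin x)=(1+\tfrac12\cos y)(1-\tfrac12\sin y)=1+\tfrac{\sqrt2}2\cos z+\tfrac18\cos2z.\tag{5.1}$$

The last expression is decreasing in $z$ on $[0,\pi]$. One law thus has the three parameter values $(0,\frac12)$, $(\frac\pi2,-\frac12)$ and $(\frac\pi4,0)$, each with a base in $\mathcal F$. We claim no novelty for this elementary identity. It shows that the cardioid alternatives simulated by Ley and Verdebout pass through an exactly symmetric law between $\lambda=0.4$ and $\lambda=0.6$. This does not affect their test, whose centre is known.

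**Wrapped Cauchy.** Let $f_0\propto(1-\ell\cos x)^{-1}$ and $\lambda>0$. With $y=x-\pi/2$,

$$\frac{1+\lambda\sin x}{1-\ell\cos x}=\frac{1+\lambda\cos y}{1-\ell^2\sin^2y}\,(1-\ell\sin y).$$

The new base is unimodal when $2\ell^2(1+\lambda)\le\lambda$. So the parametric identifiability proved by Miyata, Shiohama and Abe (2019) can be lost when the base is unknown.

## 6 Final comments

When the base is unknown, the von Mises singularity is the symmetric member of a family of singularities that extends over all values of the skewness. For $k=1$, the cubic $\Psi_3$ accounts for both the number of candidates and the rates. For $k\ge2$, the first harmonic of $\log g$ gives the location directly, and both difficulties disappear.

We have not optimized constants, and the one for $m=2$ comes from a compactness argument. Bases that vanish or are unbounded, and an unknown $k$, are not covered.

## Appendix A. Proof of Proposition 3.1

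In this appendix, constants depend only on $k$ and $\delta$, and on $j$ when so indexed.

**Lemma A.1.** *There is $\eta>0$ such that the following holds for $f_0\in\mathcal F_\delta$ and $|\lambda|\le1-\delta$. If $B(\vartheta';P)\le\eta$, then $|\lambda'|<1$ and $|H_j(\theta')-V_j(\lambda')|\le C_jB(\vartheta';P)$ for all $j$.*

*Proof.* We have $\delta^2\le g\le2/\delta$, and the total variation of $g$ is at most $C$.

Suppose first that $|\lambda'|>1-\delta^3/8$. Consider the interval around $\pi/(2k)$ on which $\sin ky\ge1-\delta^3/8$. Throughout it, one of $g_\pm$ is at most $\delta^2/2$ and the other is at least $\delta^2$. By (3.1), $B(\vartheta';P)$ then exceeds a positive constant $\eta$.

We may therefore assume $|\lambda'|\le1-\delta^3/8$. Then $g_\pm$ are bounded below and have bounded variation, uniformly. Write

$$\log\frac{g_+}{g_-}=(g_+-g_-)\,w,\qquad w=\int_0^1\frac{d\tau}{\tau g_++(1-\tau)g_-}.$$

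The supremum and the total variation of $w$ are at most $C$. Moreover,

$$H_j(\theta')-V_j(\lambda')=\frac{j\sigma_j}{2\pi}\int_0^\pi(g_+-g_-)(y)\,w(y)\sin jy\,dy.$$

Integrate by parts, using that $|\int_0^y(g_+-g_-)|\le B(\vartheta';P)$ for all $y$. ∎

The $H_j$ are uniformly bounded for each $j$. So for $k=1$ and $B(\vartheta';P)\le\eta$, the lemma gives

$$|r'-H_1(\theta')|\le C\,B(\vartheta';P),\qquad|\Psi_j(\theta')|\le C_j\,B(\vartheta';P).\tag{A.1}$$

**Lemma A.2.** *Let $H_1\not\equiv0$, $H_3$ and $H_5$ be any real harmonics of frequencies $1$, $3$ and $5$. Let $Z$ be the set of common zeros, modulo $\pi$, of $\Psi_3=H_3-H_1^3$ and $\Psi_5=H_5-H_1^5$.*

*(a) $Z$ does not contain three points at which $H_1\ne0$.*

*(b) Let $\theta$ be a multiple zero of both $\Psi_3$ and $\Psi_5$, and write $H_1(\theta+t)=r\cos t-b\sin t$. Then (2.5) holds. Any other point of $Z$ is a zero of $H_1$, and there is no other point if $b\ne0$.*

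*Proof.* (a) Suppose $\theta_1,\theta_2,\theta_3$ are three such points. Put $r_l=H_1(\theta_l)$, and let $\omega_1=\theta_2-\theta_3$, $\omega_2=\theta_3-\theta_1$, $\omega_3=\theta_1-\theta_2$. Every harmonic $H$ of frequency $j$ satisfies $\sum_lH(\theta_l)\sin j\omega_l=0$. Hence the non-real numbers $z_l=r_le^{i\omega_l}$ satisfy $\sum_l\operatorname{Im}z_l^j=0$ for $j=1,3,5$.

Let $W$ be the multiset of the six numbers $z_l$ and $-\bar z_l$. Its power sums of orders $1$, $3$ and $5$ vanish, so $W$ and $-W$ have the same first six power sums. Newton's identities give $W=-W$. Exactly three elements of $W$ therefore lie in the upper half-plane. But $z_l$ and $-\bar z_l$ have the same imaginary part, so that number is even, a contradiction.

(b) The conditions $\Psi_j(\theta)=\dot\Psi_j(\theta)=0$ give $H_j(\theta+t)=r^j\cos jt-br^{j-1}\sin jt$ for $j=3,5$. Formula (2.5) follows as in Lemma 2.1.

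Another zero $\theta+t$ of $\Psi_3$ has $\sin t\neq0$ and $b\sin t=3r\cos t$. This forces $r\ne0$, because $H_1\not\equiv0$. At such a point $H_1=-2r\cos t$, and

$$\Psi_5=r^5\Big(\cos5t-3\,\frac{\cos t}{\sin t}\sin5t+32\cos^5t\Big)=2r^5\cos t\,(9\cos^2t+\sin^2t).$$

This vanishes only if $\cos t=0$, and then $b=0$ and $H_1(\theta+t)=0$. ∎

*Proof of Proposition 3.1.* Let $\varepsilon=\max_iB(\vartheta_i;P)$. Since $d$ is bounded, we may assume $\varepsilon\le\eta$.

*Case $m=1$.* Take the version of $\vartheta_i$ with $|\theta_i-\theta|\le\pi/2$. Lemma A.1 with $j=1$ gives $b|\sin(\theta_i-\theta)|\le C\varepsilon$, so $|\theta_i-\theta|\le C\varepsilon$ by (2.4). Lemma A.1 with $j=k$ then gives

$$k|r_i-r|\le|H_k(\theta_i)-H_k(\theta)|+C\varepsilon\le C\varepsilon.$$

Hence $d(\vartheta_i,\vartheta)\le C\varepsilon$ for $i=0,1$.

In the other two cases $k=1$. Let $\xi=\min_{i\ne l}|\sin(\theta_i-\theta_l)|$. Since $H_1$ is Lipschitz and changes sign under a shift by $\pi$, (A.1) gives

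$$\min_{i\ne l}d(\vartheta_i,\vartheta_l)\le C(\xi+\varepsilon).$$

It thus suffices to prove $\xi^m\le C\varepsilon$ when $\xi>0$.

*Case $m=3$.* Let $\rho\ge b$ be the amplitude of $H_1$. The frequency-one component of $\Psi_3$ is $-\frac34\rho^2H_1$, so $\sup|\Psi_3|\ge\frac38b^3$. Lagrange interpolation for cubic forms gives

$$\Psi_3(t)=\sum_{i=0}^3\Psi_3(\theta_i)\prod_{l\ne i}\frac{\sin(t-\theta_l)}{\sin(\theta_i-\theta_l)}.$$

By (A.1), $\frac38b^3\le C\varepsilon/\xi^3$. The claim follows from (2.4).

*Case $m=2$.* If the claim fails, there is a sequence of laws and triples along which $\varepsilon/\xi^2\to0$. Pass to a subsequence along which the coefficients of $H_1,H_3,H_5$ and the three locations converge, and keep the same symbols for the limits. By (A.1) and $|\lambda_i|\ge\delta$, the limiting locations belong to $Z$ and satisfy $H_1(\theta_i)\ne0$. After passing to antipodes, we may assume that limits which agree modulo $\pi$ are equal.

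By Lemma A.2(a), two limits coincide, say $\theta_0=\theta_1$. Along the sequence, the difference quotients of $\Psi_3$ and $\Psi_5$ between these two points are $O(\varepsilon/\xi)$. So $\theta_0$ is a multiple zero of both limiting functions, and Lemma A.2(b) gives $\theta_2=\theta_0$.

The second divided difference of $\Psi_3$ at the three points is $O(\varepsilon/\xi^2)$, so $\ddot\Psi_3(\theta_0)=0$ in the limit. But (2.5) gives $\ddot\Psi_3(\theta_0)=-6r(b^2+r^2)$ with $r=H_1(\theta_0)\ne0$. This is a contradiction. ∎

## Appendix B. Proof of Theorem 3.1

The lower bounds rest on the following construction.

**Lemma B.1.** *Let $(\vartheta,f_0)$ have order $\mu$, with $f_0\in\mathcal F$ and $|\lambda|<1$. For $t$ in a small interval with endpoint $0$, there are parameters $\vartheta_t$ and bases $f_t\in\mathcal F$, with sine-skewed densities $g_t$, such that:*

- *$\vartheta_t\to\vartheta$ and $f_t\to f_0$ uniformly as $t\to0$;*
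- *$d(\vartheta_t,\vartheta_{t'})\ge|t-t'|$;*
- *$\sup|g_t/g-1|\le C|t|^\mu$.*

*Proof.* If $\mu=1$, take $f_t=f_0$ and $\vartheta_t=(\theta,\lambda+t)$.

Otherwise $k=1$ and $g$ is smooth and positive. Assume $\theta=0$, and set

$$r_t=H_1(t),\qquad\vartheta_t=\Big(t,\frac{2r_t}{1+r_t^2}\Big),\qquad f_t(y)=\frac{g(t+y)+g(t-y)}2 .$$

The first two properties are clear.

*Unimodality.* The function $R(t,y)=-\dot f_t(y)/\sin y$ extends smoothly to $y\in[0,\pi]$, and by (2.1)

$$R(0,y)=f_0(y)\,\frac{a-\lambda^2\cos y}{1-\lambda^2\sin^2y}.$$

If $a>\lambda^2$, this is positive, so $f_t\in\mathcal F$ for small $t$. If $a=\lambda^2$, it vanishes only at $y=0$. In that case $\ddot f_0(0)=0$, so $\partial_tR(0,0)=-g^{(3)}(0)=\lambda f_0(0)$. Hence $R(t,\cdot)>0$ for small $t$ with the sign of $\lambda$.

*Closeness.* We have $g(t+y)=f_t(y)(1+\tanh w)$ and $g_t(t+y)=f_t(y)(1+\tanh w')$, where $w$ and $w'$ are the odd parts in $y$ of $\log g(t+y)$ and $\log g_t(t+y)$. The even-indexed $H_j$ vanish, so

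$$w-w'=\sum_{j\ge3\text{ odd}}\frac{2\sigma_j}{j}\Psi_j(t)\sin jy .$$

By the proof of Lemma 2.1, $\Psi_j(t)=r^j\cos jt-br^{j-1}\sin jt-H_1(t)^j$, and $\Psi_j(0)=\dot\Psi_j(0)=0$. Fix $\rho\in(|r|,1)$. Near $t=0$ we have $|\ddot\Psi_j|\le Cj^2\rho^{j}$, so $|w-w'|\le Ct^2$. If $r=0$, then $\Psi_j(t)=(b\sin t)^j$, so $|w-w'|\le C|t|^3$. Since $\tanh$ is Lipschitz and $g$ is bounded below, the third property follows. ∎

The $\chi^2$ divergence between $g_t$ and $g$ is at most $Ct^{2\mu}$. Writing $P_t$ for the law with density $g_t$, we obtain

$$\mathrm{TV}(P_t^{\otimes n},P^{\otimes n})\le\tfrac12\{\exp(Cnt^{2\mu})-1\}^{1/2}.\tag{B.1}$$

*Proof of Theorem 3.1.* (i) Put $Y_i=X_i-\theta$. Given $|Y_1|,\dots,|Y_n|$, the variables $\operatorname{sgn}Y_i-\lambda\sin(k|Y_i|)$ are independent and centred, and each lies in an interval of length $2$. Order them by $|Y_i|$, and let $S_j$ be their partial sums. Then $nB(\vartheta;P_n)\le2\max_j|S_j|$. The maximal inequality of Hoeffding (1963) gives $\Pr(\max_j|S_j|>x)\le2e^{-x^2/(2n)}$. Take $x=\sqrt{2n\log(2/\alpha)}$.

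(ii) Let $K_n$ be the supremum of $|P_n(A)-P(A)|$ over arcs $A$. The expectation defining $B$ is a sum of two integrals over arcs, with integrands bounded by $2$ and of variation at most $2k$. Integration by parts gives

$$\sup_{\vartheta'}|B(\vartheta';P_n)-B(\vartheta';P)|\le(4k+4)K_n.\tag{B.2}$$

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) gives $\Pr(K_n>x)\le2e^{-nx^2/2}$. So, with probability at least $1-\alpha$, we have $B(\cdot\,;P)\le C_1n^{-1/2}$ throughout $\mathcal C_n$.

On this event, take a maximal subset of the region whose points are pairwise more than $(CC_1n^{-1/2})^{1/m}$ apart, with $C$ from Proposition 3.1. By that proposition it has at most $m$ points. By maximality, the closed balls of this radius around them cover the region. Combining this with (i) proves (ii).

(iii) Apply Lemma B.1 with $\theta=0$. Take $(\lambda,f_0)=(0,f_{1,0})$ if $m=1$ or $3$, and $(\lambda,f_0)=(\frac12,f_{1,1/2})$ if $m=2$. In each case the order is $m$. If $\delta_0$ is small enough, the curve stays in $\mathcal M_m$ for small $t$.

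Take the $p+1$ values $t_i$ with $|t_i|=i\,c_1n^{-1/(2m)}$, $i=0,\dots,p$. By (B.1), we can choose $c_1$ so small that each $P_{t_i}^{\otimes n}$ is within $1/\{2(p+1)\}$ of $P^{\otimes n}$ in total variation. Any $p$ points leave some $\vartheta_{t_i}$ at distance at least $\frac12c_1n^{-1/(2m)}$. For some $i$, this event has probability at least $1/(p+1)$ under $P^{\otimes n}$. It therefore has probability at least $1/\{2(p+1)\}$ under $P_{t_i}^{\otimes n}$.

(iv) For $\delta_0$ small enough, the law in (5.1) has two parameter values in $\mathcal M_2$ and three in $\mathcal M_3$, pairwise at least $\pi/4$ apart. A list with fewer than $m$ entries always misses one of them by at least $\pi/8$. Hence some one of them is missed with probability at least $1/m$. ∎

## Appendix C. Proofs of Theorems 4.1 and 4.2

Choose $\delta$ such that $f_0\in\mathcal F_\delta$ and $|\lambda|\le1-\delta$. Constants may now depend on $P$.

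*Proof of Theorem 4.1.* (i) Proposition 3.1 shows that there is one representation if $k\ge2$, and at most three if $k=1$. For $k=1$, each representation has $\theta'\in Z$ and $r'=H_1(\theta')$. If there are three, Lemma A.2(a) shows that one has $\lambda'=0$, so $P$ is symmetric. If $\mu>1$, uniqueness follows from Lemmas 2.1 and A.2(b), because $b>0$.

(ii) We claim that, on a neighbourhood $U$ of $\vartheta$,

$$d(\vartheta',\vartheta)^\mu\le C\,B(\vartheta';P).\tag{C.1}$$

For $k\ge2$, this is Proposition 3.1 with $\vartheta_0=\vartheta$. For $k=1$, Lemma 2.1 provides an index $j$ such that $\theta$ is a zero of $\Psi_j$ of multiplicity exactly $\mu$. For $\vartheta'$ near $\vartheta$, (A.1) then gives

$$|\theta'-\theta|^\mu\le C\,B(\vartheta';P),\qquad|r'-r|\le C\{B(\vartheta';P)+|\theta'-\theta|\},$$

which proves (C.1). If $\vartheta$ is the only zero of the continuous function $B(\cdot\,;P)$, compactness extends (C.1) to the whole parameter space. Finally, (B.2) shows that $\sup_{\mathcal C_n}B(\cdot\,;P)=O_P(n^{-1/2})$.

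(iii) Take $\vartheta_n=\vartheta_t$ in Lemma B.1, with $|t|=cn^{-1/(2\mu)}$. Choose $c$ so small that the bound in (B.1) is at most $(1-\alpha)/2$. The region contains $\vartheta_n$ with probability at least $1-\alpha$ under $P_t$, and hence with probability at least $(1-\alpha)/2$ under $P$. ∎

*Proof of Theorem 4.2.* By (B.2), $B(\tilde\vartheta;P)=O_P(n^{-1/2})$. By (C.1) and the orientation rule, $\tilde\vartheta-\vartheta=O_P(n^{-1/2})$.

At the true parameter, put $G=-\mathrm E[\partial\psi/\partial\vartheta]$ and $\Sigma=\mathrm E[\psi\psi^\top]$. We have $\mathrm E[\psi\mid|Y|]=0$ for every parameter value. Differentiating the identity $\mathrm E\psi=0$, which Assumption (A) permits, therefore gives $G=\mathrm E[\psi\,\ell^{*\top}]$. Consequently $\ell_J=G^\top\Sigma^{-1}\psi$ is the $L^2(P)$ projection of $\ell^*$ onto the span of $\psi_1,\dots,\psi_J$.

The weight $(1-\lambda s)^2g(\theta+\cdot)$ is bounded above and below, and the sines are complete among odd functions. Two facts follow. First, the eigenvalues of $\Sigma$ are bounded below uniformly in $J$. Second, $\ell_J\to\ell^*$ in $L^2(P)$, so $\Gamma_J=G^\top\Sigma^{-1}G$ converges to $\Gamma^*$, which is invertible by Proposition 2.1.

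The entries of $\psi$ and their first two derivatives are bounded by $CJ^2$. Hence, for a fixed exponent $\nu$, the quantities $\hat G-G$, $\hat\Sigma-\Sigma$ and $\bar\psi(\vartheta)$ are $O_P(J^\nu n^{-1/2})$, and

$$\bar\psi(\tilde\vartheta)=\bar\psi(\vartheta)-\hat G(\tilde\vartheta-\vartheta)+O_P(J^\nu/n).$$

Substituting into the definition of $\hat\vartheta$, and enlarging $\nu$, we obtain

$$\hat\vartheta-\vartheta=\Gamma_J^{-1}G^\top\Sigma^{-1}\bar\psi(\vartheta)+O_P(J^\nu/n).$$

The remainder is $o_P(n^{-1/2})$ because $J=O(\log n)$. The centred sum $n^{-1/2}\sum_i(\ell_J-\ell^*)(Y_i)$ has variance tending to zero. The expansion follows, and the central limit theorem gives the limit law. ∎
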